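# De-flooring under Unknown Dependence: Exact Minimax Exponents for Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many weak covariates add a floor to the Gram matrix and attenuate the fitted signal. For independent observations the floor is nearly scalar, and de-floored principal component regression (dPCR) subtracts it. For dependent observations it is an unknown matrix that can hide every predictive component. We determine the minimax prediction exponent for Gaussian head–tail designs with an unknown, unstructured row covariance. Let $\varepsilon$ be the rate under independence and $\kappa_-$ the smallest head-to-floor ratio. If the row covariance has condition number at most $M\le\infty$, the minimax risk is $\varepsilon^{\omega_M+o(1)}$, where $\omega_M$ is an extremal harmonic measure. The exponent equals one exactly when $M\le1+\kappa_-$. Above this threshold, no nonnegative spectral filter is uniformly consistent, while a signed combination of complex ridge fits attains the minimax exponent. Consistency survives with no restriction on the row covariance. In that case $\omega_\infty$ is a ratio of elliptic integrals, is at least $(2/\pi)\arctan\sqrt{\kappa_-}$, and is attained by extrapolating interpolators in the sample size. If the head and tail may have different row covariances, uniform consistency is impossible under arbitrarily weak dependence.

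## 1 Introduction

A covariance tail of high effective rank acts on a regression fit like a ridge penalty (Bartlett et al., 2020). Zhao (2026a) studied the regime in which this floor, of height $a$, is comparable to the predictive eigenvalues. There every rank of ordinary PCR is biased, whereas subtracting $a$ from the retained eigenvalues gives consistent prediction. The floor is a single number, and the trailing eigenvalues estimate it.

This simplicity depends on independence. If the observations have row covariance $\Omega$, then

$$
XX^\top/n\approx X_HX_H^\top/n+a\,\Omega ,
$$

where $X_H$ holds the head coordinates. The floor now has as many unknown entries as the Gram matrix. Its spectrum can be wide enough to absorb the head, so that no outlying eigenvalue remains to be corrected. We ask whether the attenuation can still be removed, and at what cost.

There are four main results.

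1. We identify the minimax exponent for every bound $M$ on the condition number of $\Omega$. Ignorance of $\Omega$ costs nothing in the exponent up to $M=1+\kappa_-$, and costs a polynomial factor beyond it.
2. One estimator attains the local minimax exponent at every spectral distribution of $\Omega$, without knowing that distribution or $M$. A second attains the minimax exponent over all positive definite $\Omega$.
3. Above the threshold, all nonnegative spectral filters have worst-case risk bounded away from zero. This includes dPCR with any data-driven rank and correction.
4. The assumption that head and tail share their row covariance cannot be dropped.

**Organization.** Section 2 reviews earlier work. Section 3 introduces the model, the estimators and the exponent. Section 4 states the minimax theory, and Section 5 gives the impossibility result. Sections 6 and 7 discuss scope and conclude. All proofs are in Appendix A.

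## 2 Related work and novelty boundaries

### 2.1 Floors in existing theory

**Regime A: independent observations.** Dicker and Foster (2013) correct a flat floor in a one-factor model. Zhao (2026a), the closest antecedent, treats heterogeneous heads and tails, and Zhao (2026b) removes the same floor by negative-shifted gradient descent. Kim et al. (2026) show that PCR dominates monotone filters. Lecoiu et al. (2026) and Lu et al. (2026) study optimal spectral shrinkage.

**Regime B: dependent observations and a fixed estimator.** Atanasov et al. (2024) derive the asymptotic risk of ridge regression in the matrix-normal model used here. Nakakita and Imaizumi (2025) bound the risk of interpolation for time series. Onatski (2012) and Bai and Ng (2023) describe how principal components deteriorate as factors weaken.

**Regime C: a structured floor or a visible head.** Zhang, Cai and Wu (2022) remove diagonal floors, and Lyu and Yuan (2025) exploit temporal structure by weighting. When the head creates outliers, their overlaps are determined by the bulk spectrum (Benaych-Georges and Nadakuditi, 2011) and can be corrected from data (Nadakuditi, 2014).

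### 2.2 The missing regime

We treat a floor that is matched to the head, unstructured, and possibly wide enough to hide it. To our knowledge, neither a uniformly consistent predictor nor the minimax exponent was known for this problem. Table 1 summarizes the answer.

*Table 1: Minimax prediction risk, with $\varepsilon$ the rate under independence.*

| Row covariance | Minimax risk |
|---|---|
| Known | $\varepsilon^{1+o(1)}$ |
| Unknown, $M\le1+\kappa_-$ | $\varepsilon^{1+o(1)}$ |
| Unknown, $1+\kappa_-<M<\infty$ | $\varepsilon^{\omega_M+o(1)}$, with $\omega_\infty\le\omega_M<1$ |
| Unknown and unrestricted | $\varepsilon^{\omega_\infty+o(1)}$, with $\omega_\infty>0$ |
| Unknown and different for head and tail, any $M>1$ | bounded away from zero |

**Borrowed tools and the novelty boundary.** Extrapolation in a ridge parameter appears in Bach (2021), and the correspondence between subsampling and ridge in Patil and Du (2023). Triangular invariance goes back to James and Stein (1961). Choosing signed weights by a convex program, and bounding its dual by complex analysis, follows work on population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh and Wu, 2017). Our integration by parts is in the spirit of the van Trees inequality (Gill and Levit, 1995).

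The main new step is in the lower bound. Under a suitable random-matrix prior on $\Omega$, we show that every estimator acts on the head, in posterior mean, as an analytic function of the population eigenvalue, and that its risk controls the size of this function.

## 3 Setup, estimators, and the risk exponent

Let $X^\circ\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ rows, and let $y^\circ=X^\circ\beta^\star+\xi$ with independent noise $\xi\sim N(0,\sigma^2I_n)$. We observe

$$
(X,y)=\Omega^{1/2}(X^\circ,y^\circ),\qquad \Omega\succ0\ \text{unknown}. \tag{1}
$$

The risk is $\mathbb E\|\widehat\beta-\beta^\star\|_\Sigma^2$. Write $\lambda_1\ge\dots\ge\lambda_p>0$ for the eigenvalues of $\Sigma$. Fix an interval $\mathcal I=[\kappa_-,\kappa_+]$ with $0<\kappa_-<\kappa_+<\infty$, and integers $h=h_n$ and $d=d_n$.

**Definition 3.1 (Matched head–tail class).** The class $\mathcal P_n$ contains all $(\Sigma,\beta^\star,\sigma)$, in any dimension, for which the following holds at some head rank $1\le h'\le h$. With $T_i=\sum_{j>h'}\lambda_j^i$ and $a=T_1/n$,

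$$
\lambda_j/a\in\mathcal I\quad(j\le h'),\qquad T_1^2/T_2\ge d,\qquad \lambda_{h'+1}/a\le\sqrt{n/d}.
$$

In addition, $\beta^\star$ lies in the head eigenspace and $\|\beta^\star\|_\Sigma^2+\sigma^2\le1$.

**Assumption 3.2 (Asymptotic regime).** As $n\to\infty$,

$$
\varepsilon:=\frac hn+\frac nd\longrightarrow0,\qquad \frac h{\log n}\longrightarrow\infty .
$$

The second condition is used only for lower bounds. When $\Omega=I$, Theorem 4.4 of Zhao (2026a) gives dPCR conditional risk $O_{\mathbb P}(\varepsilon)$ on this class.

Let $\mu_\Omega$ be the empirical eigenvalue distribution of $\Omega$. Define $R_n(M,\mathcal N)$ as the minimax risk, among all estimators, over $\mathcal P_n$ and over all $\Omega$ with condition number at most $M$ and $\mu_\Omega\in\mathcal N$. Write $R_n(M)$ when the last constraint is absent.

### 3.1 Mechanism: de-flooring is an extrapolation

For a probability measure $\mu$ with compact support in $(0,\infty)$, put

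$$
m_\mu(z)=\int\frac{s}{s-z}\,d\mu(s),\qquad g_\mu(z)=-\frac1{m_\mu(z)},\qquad \varphi(u,\theta)=\frac{\theta u}{1+\theta u}.
$$

Two families of fits multiply a head coordinate with $\lambda_j/a=\theta$ by approximately $\varphi(u,\theta)$, for an observable value of $u$.

* **Complex ridge fits.** Let $\delta=1/\log(1/\varepsilon)$ and $\mathcal Z_\delta=\{z:|\operatorname{Im}z|>\delta,\ |z|<1/\delta\}$. Put $\widehat\tau=\operatorname{tr}(XX^\top)/n$ and $\widehat K=XX^\top/\widehat\tau$. For $z\in\mathcal Z_\delta$, the fit is $X^\top(XX^\top-z\widehat\tau I)^{-1}y$, and $u=m_{\mu_{\widehat K}}(z)$.
* **Prefix fits.** For $u\in(0,1]$, the fit is the minimum-norm interpolator of the first $\lceil nu\rceil$ observations.

Removing the attenuation means reaching $u=\infty$. For $\Omega=I$, the function $m_{\mu_\Omega}(z)=1/(1-z)$ does so at $z=1$, which is the subtraction made by dPCR. For a general spectral distribution, $m_\mu$ can be bounded, and one must extrapolate.

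**Definition 3.3 (Extrapolated de-flooring).** Given either family of fits $\widehat\beta_\iota$ with values $u_\iota$, define, for finitely supported complex weights,

$$
\mathcal J(c)=\max_{\theta\in\mathcal I}\Big|1-\sum_\iota c_\iota\varphi(u_\iota,\theta)\Big|+\sqrt\varepsilon\sum_\iota|c_\iota| . \tag{2}
$$

Choose $\widehat c$ with $\mathcal J(\widehat c)\le2\inf\mathcal J$, and output $\operatorname{Re}\sum_\iota\widehat c_\iota\widehat\beta_\iota$. Call the result $\widehat\beta_{\rm cr}$ for complex ridge fits and $\widehat\beta_{\rm pre}$ for prefix fits.

The objective is convex and its infimum is positive. Taking the first acceptable element of a fixed countable dense list makes $\widehat c$ measurable. Apart from the data, the estimators use only $\mathcal I$ and $\varepsilon$.

### 3.2 The exponent

Let $\mathsf B$ be Brownian motion in $\mathbb C$ started at zero, and let $\tau_S$ be its hitting time of $S$. Put $\mathcal A_\mu=g_\mu(\mathbb C\setminus\mathbb R)$, a set unchanged by dilating $\mu$. Define

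$$
\omega(\mu)=\mathbb P\{\mathsf B\text{ visits }\mathcal A_\mu\text{ strictly before }\tau_{\mathcal I}\},\qquad
\omega_M=\inf_{\operatorname{supp}\mu\subset[1,M]}\omega(\mu)
$$

for finite $M$, and

$$
\omega_\infty=\frac{\displaystyle\int_0^{\kappa_-}\{(x+1)(\kappa_--x)(\kappa_+-x)\}^{-1/2}dx}{\displaystyle\int_{-1}^{\kappa_-}\{(x+1)(\kappa_--x)(\kappa_+-x)\}^{-1/2}dx}. \tag{3}
$$

## 4 Unknown matrix floors

**Theory roadmap.** Theorem 4.1 gives the minimax rate, and Proposition 4.2 describes its exponent. Theorems 4.3 and 4.4 are the upper and lower bounds, in a stronger local form. Theorem 4.5 shows that signed weights are necessary. Assumption 3.2 holds throughout.

**Theorem 4.1 (Minimax exponent).** For every $M\in[1,\infty]$,

$$
R_n(M)=\varepsilon^{\omega_M+o(1)}.
$$

The estimator $\widehat\beta_{\rm cr}$ attains this rate for every finite $M$, and $\widehat\beta_{\rm pre}$ attains it for $M=\infty$.

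**Proposition 4.2 (Phase transition).**

(i) Let $s_+=\max\operatorname{supp}\mu$ and $\theta_c(\mu)=\{\int s(s_+-s)^{-1}d\mu(s)\}^{-1}$, with $1/\infty=0$. If $\kappa_-\ge\theta_c(\mu)$, then $\omega(\mu)=1$.

(ii) The exponent $\omega_M$ is nonincreasing in $M$. It equals one if and only if $M\le1+\kappa_-$.

(iii) As $M\to\infty$,

$$
\omega_M\longrightarrow\omega_\infty=\mathbb P\{\tau_{(-\infty,-1]}<\tau_{\mathcal I}\}\ge\frac2\pi\arctan\sqrt{\kappa_-}.
$$

For example, if every head eigenvalue is at least as large as the floor, the rate $\varepsilon^{1/2-o(1)}$ is attainable uniformly over all row covariances.

**Theorem 4.3 (Adaptive upper bounds).** The following bounds hold uniformly over $\mathcal P_n$.

(i) Suppose that the matrices $\Omega_n$ have bounded condition numbers and that $\mu_{\Omega_n}\to\mu$ weakly, where $\mu$ has compact support in $(0,\infty)$. Then $\widehat\beta_{\rm cr}$ has risk at most $\varepsilon^{\omega(\mu)-o(1)}$.

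(ii) The law of $\widehat\beta_{\rm pre}$ does not depend on $\Omega$, and its risk is at most $\varepsilon^{\omega_\infty-o(1)}$.

If $\beta^\star$ is allowed a tail component, the same bounds hold for the distance to its head projection.

The invariance in (ii) is pathwise. Prefix fits are unchanged when $(X,y)$ is multiplied on the left by any invertible lower-triangular matrix, even one that depends on the data. This covers unit roots, explosive autoregressions and stochastic volatility, provided that they are common to all coordinates.

**Theorem 4.4 (Local lower bound).** Let $1<M<\infty$, let $\mu$ be supported in $[1,M]$, and let $\mathcal N$ be any open weak neighborhood of $\mu$. Then

$$
R_n(M,\mathcal N)\ge\varepsilon^{\omega(\mu)+o(1)}.
$$

**Theorem 4.5 (Barrier for nonnegative filters).** Let $M>1+\kappa_-$. There is $c>0$ such that, for all large $n$, every estimator of the form

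$$
\widehat\beta=\sum_{i=1}^n f_i(X,y)\,\widehat v_i\widehat v_i^\top X^\top y,\qquad f_i(X,y)\ge0,
$$

has worst-case risk at least $c$ over the class defining $R_n(M)$. Here the $\widehat v_i$ are the right singular vectors of $X$.

The barrier covers PCR, dPCR, ridge, stable negative ridge, and ordinary or negative-shifted gradient flow, with arbitrary tuning on the sample.

**Corollary 4.6 (Stationary dependence).** Suppose that $\Omega$ is the covariance matrix of $n$ consecutive terms of a stationary sequence with a fixed positive Lipschitz spectral density. Then $\widehat\beta_{\rm cr}$ has risk at most $\varepsilon^{1-o(1)}$, even if the time order is unknown.

**Proof architecture.** Both bounds reduce to one extremal problem. The head multiplier is an analytic function of $\theta$ that vanishes at zero and should be close to one on $\mathcal I$. Its size costs risk at rate $\varepsilon$. The two-constants inequality then gives $\varepsilon^{\omega}$. For the upper bound we construct such a function, and for the lower bound we extract one from an arbitrary estimator.

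## 5 A separability boundary: why a common row covariance is needed

Model (1) gives the head and tail the same row covariance. Suppose instead that, in the eigenbasis of $\Sigma$,

$$
X=[\,\Omega_H^{1/2}X_H^\circ\quad\Omega_T^{1/2}X_T^\circ\,],\qquad y=X\beta^\star .
$$

**Theorem 5.1 (Impossibility without separability).** Fix any $M>1$. Take the minimax risk over the noiseless members of $\mathcal P_n$ and over all $\Omega_H,\Omega_T$ with spectra in $[M^{-1/2},M^{1/2}]$. This risk is bounded away from zero as $n\to\infty$.

Thus arbitrarily strong common dependence permits consistency, while an arbitrarily small fixed discrepancy between two unknown row covariances rules it out.

## 6 Discussion and limitations

**What the theorems establish.** A known $\Omega$ can be removed by whitening, so the loss of exponent is entirely the price of not knowing it. In the least favorable construction the response is noiseless and the population spectrum is known. Only $\Omega$ and the population eigenvectors are hidden.

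**What remains open.** Rates are determined up to a factor $\varepsilon^{o(1)}$. For $1+\kappa_-<M<\infty$, the exponent is variational, and we have no closed form for it. The lower bound uses a head of at least logarithmic rank, so a fixed rank may allow faster rates. The estimators do not adapt to $\mathcal I$ or $\varepsilon$.

**Scope.** The design is Gaussian and the test point is independent of the sample. The diagonal of $\Omega$ is not required to be constant. The results are asymptotic, and we have not assessed finite-sample performance numerically.

## 7 Conclusion

A spectral floor can be removed even when it is an unknown matrix that hides the head. Below the threshold $M=1+\kappa_-$, this costs nothing in the risk exponent. Above it, nonnegative filters fail, and signed extrapolation attains the best exponent available to any estimator.

## Appendix A Proofs and supporting derivations

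Unmarked matrix norms are operator norms, and $\|\cdot\|_*$ is the nuclear norm. The constants $c,C$ may change between lines, and $n$ is taken sufficiently large.

### A.1 The exponent

Planar Brownian motion almost surely hits a given nondegenerate segment, misses a given nonzero point, and spends zero time on $\mathbb R$. We use the two-constants inequality in the following form. Suppose that $\tau$ is an almost surely finite stopping time, and that $\Psi$ is bounded and holomorphic near a closed set containing the path up to time $\tau$. Optional stopping for the subharmonic function $\log|\Psi|$ gives

$$
\log|\Psi(0)|\le\mathbb E\log|\Psi(\mathsf B_\tau)| . \tag{4}
$$

Let $[s_-,s_+]$ be the convex hull of $\operatorname{supp}\mu$. The set $g_\mu(\mathbb C\setminus[s_-,s_+])$ is open, and its nonreal points belong to $\mathcal A_\mu$. Hence, almost surely, for every $t>0$,

$$
\mathsf B_t\in g_\mu(\mathbb C\setminus[s_-,s_+])\quad\Longrightarrow\quad\mathsf B\text{ visits }\mathcal A_\mu\text{ strictly before }t. \tag{5}
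$$

For $L>1$, put

$$
j_L(\zeta)=\frac{L+1}2+\frac{L-1}4(\zeta+\zeta^{-1}),\qquad \rho_L=\frac{\sqrt L-1}{\sqrt L+1}.
$$

The map $j_L$ takes the unit disc conformally onto the complement of $[1,L]$ in the Riemann sphere. It reverses the sign of the imaginary part, and $j_L(-\rho_L)=0$.

Call a holomorphic function $f$ on a centered disc *admissible* if $f(0)=0$, $f$ is real on the real diameter, and $\operatorname{Im}f<0$ on the upper half-disc. Such a function has $f'<0$ on the diameter. If $f$ is admissible on the unit disc and $f(-\rho_L)=1$, then

$$
f\circ j_L^{-1}=m_\nu\quad\text{for a probability measure $\nu$ on }[1,L]. \tag{6}
$$

Indeed, the Nevanlinna representation writes this function as $\int(s-z)^{-1}d\widetilde\nu(s)$ for a positive measure $\widetilde\nu$ on $[1,L]$. Its value at zero shows that $d\nu=s^{-1}d\widetilde\nu$ has mass one.

**Proof of Proposition 4.2.** (i) The function $g_\mu$ maps $(s_+,\infty)$ onto $(\theta_c,\infty)$. This interval almost surely contains $\mathsf B_{\tau_{\mathcal I}}$, so (5) applies.

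(ii) Monotonicity follows from the definition. A measure on $[1,M]$ has $\theta_c\le M-1$, so (i) gives $\omega_M=1$ when $M\le1+\kappa_-$.

Otherwise choose $1+\kappa_-<L<M$, and apply (6) on $[1,M]$ to $f(\zeta)=\{1-j_L(\rho_L\zeta/\rho_M)\}^{-1}$. The resulting set $\mathcal A_\nu$ lies outside an ellipse with foci $0$ and $L-1$. The interior of this ellipse contains zero and a nondegenerate piece of $\mathcal I$. Brownian motion has positive probability of hitting that piece before leaving the ellipse, so $\omega(\nu)<1$.

(iii) Put $\omega^*=\mathbb P\{\tau_{(-\infty,-1]}<\tau_{\mathcal I}\}$. Every $g_\mu$ maps $(-\infty,0]$ onto $(-\infty,-1]$. Thus $\omega(\mu)\ge\omega^*$ by (5).

For the converse, let $D_r$ be the image of $\{|\zeta|<r\}$ under $4\zeta/(1-\zeta)^2$. These symmetric Jordan domains increase to $\mathbb C\setminus(-\infty,-1]$ as $r\uparrow1$. Let $g$ map the unit disc conformally onto the exterior of $D_r$, with a pole of positive residue at zero. Then $f=-1/g$ is admissible and equals one at some point $-\rho_L\in(-1,0)$. By (6),

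$$
\omega_L\le\mathbb P\{\mathsf B\text{ leaves }D_r\text{ before }\tau_{\mathcal I}\}.
$$

The right side tends to $\omega^*$ as $r\uparrow1$.

Finally, the Schwarz–Christoffel integral

$$
v\longmapsto\int_v^{\kappa_-}\{(x+1)(\kappa_--x)(\kappa_+-x)\}^{-1/2}dx
$$

maps the upper half-plane to a rectangle, with $\mathcal I$ and $(-\infty,-1]$ going to its vertical sides. Its real part extends by reflection to a bounded harmonic function off these two slits. Normalizing this function and evaluating it at zero shows that $\omega^*$ equals (3). Deleting the increasing factor $(\kappa_+-x)^{-1/2}$ from both integrals decreases their ratio, and the resulting ratio is $(2/\pi)\arctan\sqrt{\kappa_-}$. ∎

### A.2 Upper bounds

Work in the eigenbasis of $\Sigma$, with $X^\circ=[Z_H\Lambda_H^{1/2}\ \ Z_T\Lambda_T^{1/2}]$ for standard Gaussian matrices $Z_H,Z_T$. Set

$$
\Theta=\frac{\Lambda_H}a,\quad b=\Lambda_H^{1/2}\beta_H^\star,\quad F=\frac{\Omega^{1/2}Z_H}{\sqrt n},\quad W=\frac{Z_T\Lambda_TZ_T^\top}{T_1},\quad N=\Omega^{1/2}W\Omega^{1/2}.
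$$

Then

$$
K:=\frac{XX^\top}{na}=N+F\Theta F^\top,\qquad Y:=\frac y{\sqrt n}=Fb+\sigma'\frac{\Omega^{1/2}z_0}{\sqrt n}.
$$

Here $z_0$ is standard Gaussian and independent of $Z_H$, and $\sigma'\le1$ accounts for both noise and tail signal. A vector in the row space of $X$ satisfies

$$
\widehat\beta=\frac{X^\top w}{a\sqrt n}\quad\Longrightarrow\quad
\Sigma^{1/2}\widehat\beta=\big(\Theta F^\top w,\ R_T\Omega^{1/2}w\big),\qquad R_T=\frac{\Lambda_TZ_T^\top}{a\sqrt n}. \tag{7}
$$

**Lemma A.1 (Moment bounds).** Let $Z=[Z_H\ \ z_0]/\sqrt n$. For fixed $q\ge1$ and any deterministic complex symmetric matrix $D$,

$$
\Big\|Z^\top DZ-\frac{\operatorname{tr}D}nI\Big\|_{L^q}\le C_q\|D\|\sqrt\varepsilon,\qquad
\|W-I\|_{L^q}+\|R_T\|_{L^q}\le C_q\sqrt\varepsilon,\qquad \|W^{-1}\|_{L^q}\le C_q .
$$

*Proof.* For the first bound, apply the weighted chi-square inequality to the real and imaginary parts of $D$, on a $1/4$-net of size at most $9^{h+1}$.

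Under Definition 3.1, Lemma A.3 of Zhao (2026a) gives, with probability at least $1-4e^{-t}$,

$$
\|W-I\|\le C(1+t/n)\sqrt{n/d},\qquad \|R_T\|^2\le C(1+t/n)\,n/d .
$$

Integrating these tails proves the second bound.

For the third, $1/(W^{-1})_{ii}$ is the squared distance from row $i$ of $Z_T(\Lambda_T/T_1)^{1/2}$ to the span of the other rows. Given those rows, it is a weighted chi-square variable. Its weights are at most $\sqrt\varepsilon/n\le1/n$, and their sum is at least $1-\sqrt\varepsilon\ge1/2$. Its Laplace transform is therefore at most $(1+2s/n)^{-n/4}$, which bounds each fixed negative moment. Thus $\|W^{-1}\|_{L^{2q}}\le C_qn$. Since $\mathbb P(\|W^{-1}\|>2)\le4e^{-n}$, Cauchy–Schwarz completes the proof. ∎

**Lemma A.2 (Cost of extrapolation).** Consider (2) with nonzero values $u_\iota$ whose pole set $S=\{-1/u_\iota\}$ avoids $\mathcal I$. For $0<\delta<\kappa_-$, let $\gamma$ be the probability that $\mathsf B$ visits $S$ strictly before hitting the closed $\delta$-neighborhood $\mathcal I^\delta$. Then

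$$
\inf\mathcal J\le(\kappa_+/\delta)\,\varepsilon^{\gamma/2}.
$$

*Proof.* The functional

$$
f\longmapsto\inf_c\Big\{\big\|f-\textstyle\sum_\iota c_\iota\varphi(u_\iota,\cdot)\big\|_\infty+\sqrt\varepsilon\|c\|_1\Big\}
$$

is a seminorm on $C(\mathcal I)$. It is at most $\|f\|_\infty$, and it is at most $\sqrt\varepsilon$ at each $\varphi(u_\iota,\cdot)$. Hahn–Banach therefore gives a complex measure $\alpha$ of total variation at most one such that

$$
\int d\alpha=\inf\mathcal J,\qquad \Big|\int\varphi(u_\iota,\theta)\,d\alpha(\theta)\Big|\le\sqrt\varepsilon .
$$

Put $\Psi(v)=\int\theta(\theta-v)^{-1}d\alpha(\theta)$. Then $\Psi(0)=\inf\mathcal J$, $|\Psi|\le\sqrt\varepsilon$ on $\overline S\setminus\mathcal I$, and $|\Psi(v)|\le\kappa_+/\operatorname{dist}(v,\mathcal I)$. Apply (4) at $\tau_{\overline S}\wedge\tau_{\mathcal I^\delta}$. ∎

The next identity is used in both the upper and the lower bound. Let $K'=\Omega+F\Theta F^\top+E$ and $G=(\Omega-z)^{-1}$. Expanding $(K'-z)GF$ gives, for any scalar $u$,

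$$
(K'-z)^{-1}F(I+u\Theta)=GF-(K'-z)^{-1}\{F\Theta(F^\top GF-uI)+EGF\}. \tag{8}
$$

**Proof of Theorem 4.3.** (i) The estimator is invariant to rescaling $(X,y)$, so normalize $\operatorname{tr}\Omega=n$. This replaces the limit $\mu$ by a dilate and leaves $\omega(\mu)$ unchanged. Write $m=m_{\mu_\Omega}$ and $\widehat m=m_{\mu_{\widehat K}}$.

For a measure $\nu$ with mean one, Cauchy–Schwarz gives

$$
|m_\nu(z)|^2\le\int\frac{s\,d\nu(s)}{|s-z|^2}=\frac{\operatorname{Im}m_\nu(z)}{\operatorname{Im}z},
$$

so $|\operatorname{Im}g_\nu(z)|\ge|\operatorname{Im}z|$. Since $(1+\theta m_\nu)^{-1}=1-\theta/(\theta-g_\nu)$, it follows that

$$
|1+\theta m(z)|^{-1},\ |1+\theta\widehat m(z)|^{-1}\le1+\kappa_+/\delta\qquad(z\in\mathcal Z_\delta,\ \theta\in\mathcal I). \tag{9}
$$

Write $\widetilde O(x)$ for a quantity whose supremum over $\mathcal Z_\delta$ has each fixed $L^q$ norm at most $C\delta^{-C}x$. Such bounds multiply, by Hölder's inequality. Lemma A.1 and Cauchy's formula on $\partial\mathcal Z_{\delta/2}$ give

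$$
F^\top GF=mI+\widetilde O(\sqrt\varepsilon),\qquad F^\top GY=mb+\widetilde O(\sqrt\varepsilon).
$$

Let $\rho=\operatorname{tr}K/n$. Then $\rho\ge\lambda_{\min}(W)$ and $|\rho-1|\le\|W-I\|+\kappa_+\|F\|^2h/n$. Hence $\widehat K=K/\rho$ has the form $\Omega+F\Theta F^\top+E$ with $E=\widetilde O(\sqrt\varepsilon)$.

The ridge fit at $z$ corresponds in (7) to $w=\rho^{-1}(\widehat K-z)^{-1}Y$. Transpose (8) with $u=m(z)$, multiply by $Y$, and use (9). This gives

$$
\Theta F^\top w=\varphi(m,\Theta)b+\widetilde O(\sqrt\varepsilon),\qquad R_T\Omega^{1/2}w=\widetilde O(\sqrt\varepsilon). \tag{10}
$$

Because $F\Theta F^\top$ has rank at most $h$,

$$
\widehat m-m=-\frac zn\operatorname{tr}\{(\widehat K-z)^{-1}(E+F\Theta F^\top)G\}=\widetilde O(\sqrt\varepsilon).
$$

By (9), $\varphi(\widehat m,\theta)-\varphi(m,\theta)=\widetilde O(\sqrt\varepsilon)$ uniformly on $\mathcal I$.

Let $\mathcal J_0$ be the deterministic objective (2) formed with $m$ in place of $\widehat m$. Summing (10) against $\widehat c$, and then comparing the two objectives, yields

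$$
\|\widehat\beta_{\rm cr}-(\beta_H^\star,0)\|_\Sigma\le\widetilde O(1)\,\mathcal J(\widehat c)\le\widetilde O(1)\inf\mathcal J_0 .
$$

Lemma A.2 bounds the risk by $C\delta^{-C}\varepsilon^{\gamma_n}$, where $\gamma_n$ is the probability of visiting $g_{\mu_{\Omega_n}}(\mathcal Z_\delta)$ before $\mathcal I^\delta$.

Suppose that the path visits a point of $\mathcal A_\mu$ at a time $t<\tau_{\mathcal I}$. By Hurwitz's theorem, this point lies in $g_{\mu_{\Omega_n}}(\mathcal Z_\delta)$ for all large $n$. The path on $[0,t]$ also avoids $\mathcal I^\delta$ for all large $n$. Fatou's lemma gives $\liminf\gamma_n\ge\omega(\mu)$, which proves (i).

(ii) In (1), we may replace $\Omega^{1/2}$ by the lower Cholesky factor without changing the law of the data. This factor acts on each prefix by an invertible row operation, which preserves the set of interpolators. We may therefore take $\Omega=I$.

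Restrict to the first $t=\lceil nu\rceil$ rows. Lemma A.1 gives $F_t^\top F_t=uI+O(\sqrt\varepsilon)$ and $F_t^\top Y_t=ub+O(\sqrt\varepsilon)$ in every $L^q$, uniformly in $u$. Also $\|K_t^{-1}\|\le\|W^{-1}\|$. Apply (8) with $z=0$ and $E=W_t-I_t$. This gives (10) with $u$ in place of $m$ and with errors $O(\sqrt\varepsilon)$ in $L^2$.

The weights are deterministic, so Minkowski's inequality bounds the risk by $C(\inf\mathcal J)^2$. The pole set is $(-\infty,-1]$. Lemma A.2, with $\delta=1/\log(1/\varepsilon)$, and Proposition 4.2(iii) complete the proof. ∎

### A.3 Lower bounds

Take a flat tail of $d$ eigenvalues equal to $n/d$, so that $a=1$. Fix $\Theta$ and a unit vector $b$, set $\sigma=0$, and rotate $(\Sigma,\beta^\star)$ by an independent Haar orthogonal matrix $U$. The matrix $\Omega$ may be random.

**Lemma A.3 (Reduction to sample space).** Projecting an estimator onto the row space of $X$ does not increase its expected loss, conditionally on $\Omega$ and the unrotated data. The projected estimator has loss

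$$
\ell(w)=\|\Theta F^\top w-b\|^2+\frac nd\,w^\top Nw, \tag{11}
$$

where $w=w(K,Y,Q)$ and $Q$ is independent of $(\Omega,N,F)$.

*Proof.* Write $X=\bar XU^\top$. Let $O$ be the reflection that fixes the row space of $\bar X$ and negates its orthogonal complement. The map $U\mapsto UO$ preserves Haar measure and the observed data, and sends $U^\top\widehat\beta$ to $OU^\top\widehat\beta$. Convexity of the loss proves the first claim.

The matrix $Q=(XX^\top)^{-1/2}X$ is uniform on the Stiefel manifold, independently of $\Omega$ and the unrotated data. The observations are equivalent to $(K,Y,Q)$, and (7) gives (11). ∎

**Lemma A.4 (Baseline).** For every fixed known $\Omega$, the minimax risk over $\mathcal P_n$ is at least $c\varepsilon$.

*Proof.* Whiten the data, so that $\Omega=I$. With probability tending to one, $\|F\|\le2$ and $N\succeq I/2$. On this event,

$$
\ell(w)\ge(1-2\kappa_+\|w\|)_+^2+\frac n{2d}\|w\|^2\ge c\,\frac nd .
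$$

Separately, fix $\Sigma$, take $\sigma^2=1/2$, and let $b$ range over $\{\pm(4\sqrt n)^{-1}\}^h$. Neighboring vertices have Kullback–Leibler divergence $1/4$. Assouad's lemma gives the lower bound $ch/n$. ∎

**Proof of Theorem 4.4.**

*Step 1: smoothing the spectral distribution.* Let $f=m_\mu\circ j_M$, which is admissible. For $1<L<M$ and $0<r<1$, put

$$
c_0=f(-r\rho_L),\qquad f_0(\zeta)=f(r\zeta)/c_0 .
$$

The function $f_0$ is admissible on $\{|\zeta|<1/r\}$. By (6), $m:=f_0\circ j_L^{-1}$ equals $m_\nu$ for a probability measure $\nu$ on $[1,L]$. As $(r,L)\to(1,M)$, we have $c_0\to1$ and $\nu\to\mu$. Fix $(r,L)$ with $\nu\in\mathcal N$. Constants below may depend on this choice.

Choose $1<r_1<r_2<1/r$, and define

$$
S=\{-1/f_0(\zeta):0<|\zeta|\le r_2\},\qquad \mathcal D=\overline{\mathbb C\setminus S},\qquad \gamma=\mathbb P(\tau_S\le\tau_{\mathcal I}).
$$

The set $S$ is closed and omits zero, and $\mathcal D$ is compact. Since $S\subset c_0g_\mu(\mathbb C\setminus[1,M])$, Brownian scaling and (5) give

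$$
\gamma\le\mathbb P\{\mathsf B\text{ visits }\mathcal A_\mu\text{ strictly before }\tau_{\mathcal I/c_0}\}.
$$

Almost surely, the path up to $\tau_{\mathcal I}$ stays at positive distance from both endpoints of $\mathcal I$. Hence $\tau_{\mathcal I/c_0}=\tau_{\mathcal I}$ once $c_0$ is close enough to one, and $\limsup\gamma\le\omega(\mu)$ as $(r,L)\to(1,M)$. It therefore suffices to prove

$$
R_n(M,\mathcal N)\ge c\,\varepsilon^\gamma/\log^2(1/\varepsilon). \tag{12}
$$

We have $S\cap(0,\infty)=[\theta_*,\infty)$, where $\theta_*=-1/f_0(r_2)$. If $\theta_*\le\kappa_-$, then $\gamma=1$ and Lemma A.4 proves (12). Otherwise put $J=[\kappa_-,\min(\kappa_+,\theta_*)]$, a nondegenerate interval in $\mathcal D$.

Define

$$
A_1(j_L(\zeta))=f_0(\zeta)+f_0(1/\zeta),\qquad A_2(j_L(\zeta))=f_0(\zeta)f_0(1/\zeta).
$$

By symmetry under $\zeta\mapsto1/\zeta$, these functions are holomorphic on the filled ellipse $j_L(\{1/r_1<|\zeta|\le1\})$. Off $[1,L]$ they satisfy $A_2=m(A_1-m)$. Choose $\eta>0$ so that the closed $4\eta$-neighborhood of $[1,L]$ lies in this ellipse and omits zero, and so that $(L+\eta)/(1-\eta)\le M$. On that neighborhood, set

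$$
P_\theta(x)=\frac{1+\theta A_1(x)+\theta^2A_2(x)}x=\frac{\{1+\theta f_0(\zeta)\}\{1+\theta f_0(1/\zeta)\}}x,\qquad x=j_L(\zeta).
$$

By the open mapping theorem, the roots in $\theta$ lie in a compact subset of the interior of $S$. Thus $\mathcal D$ has a bounded neighborhood $\mathcal D^+$ such that

$$
c\le|P_\theta(x)|\le C\qquad(\theta\in\mathcal D^+). \tag{13}
$$

For real $x$ and $\theta\in[0,\theta_*]$, continuity from $P_0(x)=1/x$ shows that $P_\theta(x)>0$.

*Step 2: the prior.* Let $V'(x)=\{2-A_1(x)\}/x$. Draw $\Omega$ with density proportional to $\exp\{-\frac n2\operatorname{tr}V(\Omega)\}$ on the symmetric matrices with spectrum in $[1-\eta,L+\eta]$.

We use Theorem 1.1 and Propositions 1.1 and 2.1 of Borot and Guionnet (2013). Their hypotheses here are the following:

* $V$ is analytic near $[1,L]$;
* $V(x)-2\int\log|x-s|\,d\nu(s)$ is constant on $[1,L]$ and strictly larger on the rest of $[1-\eta,L+\eta]$;
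* the density of $\nu$, divided by $\sqrt{(s-1)(L-s)}$, is positive on $[1,L]$.

Under these hypotheses the extreme eigenvalues converge in probability to $1$ and $L$, and

$$
\mathbb E\,|m_{\mu_\Omega}(z)-m(z)|^2=O(n^{-2}) \tag{14}
$$

locally uniformly off $[1-\eta,L+\eta]$.

The first hypothesis holds by construction. For the second, note that $\int(z-s)^{-1}d\nu(s)=\{1-m(z)\}/z$. The derivative of the function in question is therefore $\operatorname{Re}\{f_0(\zeta)-f_0(1/\zeta)\}/x$, where $x=j_L(\zeta)$ and $|\zeta|\le1$. It is zero on $[1,L]$. Because $f_0$ decreases on the real diameter, it is positive to the right of $L$ and negative to the left of $1$. For the third, the density at $s=j_L(e^{-it})$, $0<t<\pi$, is $\operatorname{Im}f_0(e^{-it})/(\pi s)$. This is comparable to $\sin t$, since $f_0'(\pm1)<0$, and $\sin t$ is proportional to $\sqrt{(s-1)(L-s)}$.

Use head rank $h$, and fix an integer $k\le h/2$. Let $\theta_1,\dots,\theta_k$ be the Chebyshev nodes of $J$, with $b_j=k^{-1/2}$. For $k<j\le h$, set $\theta_j=\kappa_-$ and $b_j=0$. Put $\Theta=\operatorname{diag}(\theta_j)$. Constants below do not depend on $k$.

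*Step 3: the posterior density.* Reveal the additional matrix $\Gamma=N^{-1/2}\Omega N^{-1/2}$, which has the same eigenvalues as $W^{-1}$. Given $\Omega$, the density of $(N,F)$ is proportional to

$$
(\det\Omega)^{-(d+h)/2}(\det N)^{(d-n-1)/2}\exp\Big\{-\frac d2\operatorname{tr}\Omega^{-1}N-\frac n2\operatorname{tr}F^\top\Omega^{-1}F\Big\}.
$$

At fixed $N$, we have $d\Omega=(\det N)^{(n+1)/2}d\Gamma$. After this substitution, the factors involving $d$ depend only on $\Gamma$. The shear $(N,F)\mapsto(K,F)$ has Jacobian one. Consequently, given $(\Gamma,K,Y,Q)$, the matrix $F$ has density proportional to $e^{-n\Phi}$ on the affine space $\{Fb=Y\}$, where

$$
\Phi=\frac12\operatorname{tr}V(\Omega)+\frac h{2n}\log\det\Omega+\frac12\operatorname{tr}F^\top\Omega^{-1}F,
$$

$$
N=K-F\Theta F^\top,\qquad\Omega=N^{1/2}\Gamma N^{1/2}.
$$

The density is restricted to the set where $N\succ0$ and $\Omega$ lies in the support of the prior. Write $\langle\cdot\rangle$ for this conditional expectation.

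Let $\Delta$ be the maximum of the three quantities

$$
\frac4\eta\max_{x\in\operatorname{spec}\Omega}\operatorname{dist}(x,[1,L]),\qquad \frac{\|\Gamma-I\|}{C_1\sqrt\varepsilon},
$$

$$
\sup_{\operatorname{dist}(z,[1,L])\ge2\eta}\frac{\|F^\top(\Omega-z)^{-1}F-m(z)I\|+|m_{\mu_\Omega}(z)-m(z)|}{C_1\sqrt\varepsilon}.
$$

Lemma A.1, Step 2, and Cauchy's formula on the contour at distance $3\eta/2$ from $[1,L]$ give $\mathbb P(\Delta\le1)\ge1/2$ for large $C_1$. On $\{\Delta\le2\}$ we have $\mu_\Omega\in\mathcal N$ for large $n$. Put

$$
\chi=\min\{1,(2-\Delta)_+\},\qquad \mathcal L=\langle\mathbf 1_{\{\Delta\le2\}}\,\ell(w)\rangle .
$$

By Lemma A.3, the worst-case risk of the estimator is at least $\mathbb E\mathcal L$. Since $\mathbb E\langle\chi\rangle\ge1/2$, we have $\langle\chi\rangle\ge1/4$ with probability at least $1/3$. Fix such a value of $(\Gamma,K,Y,Q)$. The vector $w$ is now fixed, and it remains to bound $\mathcal L$ from below.

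*Step 4: linearizing the score.* All estimates in this step hold deterministically on $\{\Delta\le2\}$. There,

$$
\|N-\Omega\|\le C\sqrt\varepsilon,\qquad F^\top\Omega^{-1}F=I+O(\sqrt\varepsilon),\qquad\|F\|\le C.
$$

At $x=L+2\eta$, we have $0<-\theta_jm(x)\le\theta_*|f_0(1)|<1$. Hence $\Theta^{1/2}F^\top(x-\Omega)^{-1}F\Theta^{1/2}\prec I$, which implies $\Omega+F\Theta F^\top\prec xI$. It follows that $\operatorname{spec}K\subset[1-\eta,L+5\eta/2]$, so (13) applies to the eigenvalues of $K$.

Perturb $F$ in a direction $\Xi$, keeping $K$ and $\Gamma$ fixed. Then $\dot N=-\Xi\Theta F^\top-F\Theta\Xi^\top$. The derivative of $N^{1/2}$ is $\int_0^\infty e^{-tN^{1/2}}\dot Ne^{-tN^{1/2}}dt$, which has nuclear norm at most $C\|\Xi\|_*$. Since $\Omega=N+N^{1/2}(\Gamma-I)N^{1/2}$, we obtain

$$
\|\dot\Omega-\dot N\|_*\le C\sqrt\varepsilon\,\|\Xi\|_* .
$$

Differentiating $\Phi$ now gives, in operator norm,

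$$
\begin{aligned}
\nabla\Phi&=\Omega^{-1}F-\{V'(\Omega)-\Omega^{-1}FF^\top\Omega^{-1}\}F\Theta+O(\sqrt\varepsilon)\\
&=\Omega^{-1}\big[F+\{A_1(\Omega)-I\}F\Theta\big]+O(\sqrt\varepsilon).
\end{aligned} \tag{15}
$$

We next rewrite (15) in terms of the observed matrix $K$. Define the linear map

$$
\mathcal TF=K^{-1}\{F+A_1(K)F\Theta+A_2(K)F\Theta^2\},
$$

which applies $P_{\theta_j}(K)$ to column $j$. On the contour at distance $3\eta$ from $[1,L]$, identity (8) reads

$$
(K-z)^{-1}F(I+m\Theta)=(\Omega-z)^{-1}F+O(\sqrt\varepsilon).
$$

Multiply on the right by $z^{-1}\{I+(A_1-m)\Theta\}$, and apply $-(2\pi i)^{-1}\oint dz$. The left side becomes $\mathcal TF$. On the right side, split the multiplier as

$$
z^{-1}\{I+(A_1-1)\Theta\}+\Theta\int\frac{d\nu(s)}{z-s}.
$$

The first part yields the leading term of (15). The second contributes zero, because its integrand is holomorphic outside the contour and is $O(z^{-2})$ at infinity. Thus

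$$
\nabla\Phi=\mathcal TF+O(\sqrt\varepsilon). \tag{16}
$$

The cutoff $\chi$ is Lipschitz in $F$, with compact support inside the region where the posterior density is smooth. Its derivative along $\Xi$ is at most $C\|\Xi\|_*/\sqrt\varepsilon$ in absolute value. For a smooth vector field $\Xi(F)$ with $\Xi b=0$, the divergence of $\chi\Xi e^{-n\Phi}$ integrates to zero over $\{Fb=Y\}$. Using (16) and $1/(n\sqrt\varepsilon)\le\sqrt\varepsilon$, we obtain

$$
\Big|\langle\chi\operatorname{tr}(\Xi^\top\mathcal TF)\rangle-\frac1n\langle\chi\operatorname{div}\Xi\rangle\Big|\le C\sqrt\varepsilon\,\big\langle\mathbf 1_{\{\Delta\le2\}}\|\Xi\|_*\big\rangle . \tag{17}
$$

*Step 5: every estimator defines an analytic multiplier.* Let $\Pi$ project onto the last $h-k$ coordinates. Put $v=P_{\kappa_-}(K)^{-1}w$ and $\Xi=vw^\top F\Pi$. Then $\Xi b=0$, and

$$
\operatorname{div}\Xi=(h-k)v^\top w\ge ch\|w\|^2,\qquad
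\operatorname{tr}(\Xi^\top\mathcal TF)=\|\Pi F^\top w\|^2\le\ell(w)/\kappa_-^2 .
$$

Also $\|\Xi\|_*\le C\|w\|\sqrt{\ell(w)}$. Inequality (17) gives

$$
\frac hn\|w\|^2\le C\mathcal L+C\|w\|\sqrt{\varepsilon\mathcal L}.
$$

The tail term in (11) gives $(n/d)\|w\|^2\le C\mathcal L$. Adding the two inequalities and solving the quadratic yields

$$
\varepsilon\|w\|^2\le C\mathcal L. \tag{18}
$$

Next let $\bar F=\langle\chi F\rangle/\langle\chi\rangle$, with columns $\bar f_j$, and put $v_0=(\mathcal T\bar F)b$. Then $\|v_0\|\le C$. Applying (17) to all constant rank-one fields that annihilate $b$ shows that $\mathcal T\bar F=v_0b^\top+O(\sqrt\varepsilon)$. By (13),

$$
\bar f_j=b_jP_{\theta_j}(K)^{-1}v_0+O(\sqrt\varepsilon). \tag{19}
$$

Define

$$
\psi(\theta)=\theta\,w^\top P_\theta(K)^{-1}v_0 .
$$

This function is holomorphic on $\mathcal D^+$. By (13) and (18),

$$
\psi(0)=0,\qquad B_\psi:=\sup_{\mathcal D^+}|\psi|\le C\sqrt{\mathcal L/\varepsilon}. \tag{20}
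$$

Jensen's inequality gives $|\theta_jw^\top\bar f_j-b_j|\le2\sqrt{\mathcal L}$. Combining this with (18) and (19),

$$
|1-\psi(\theta_j)|\le C\sqrt{k\mathcal L}\qquad(j\le k). \tag{21}
$$

Interpolation at $k$ Chebyshev nodes has Lebesgue constant $O(1+\log k)$. It approximates a function holomorphic in a fixed neighborhood of $J$ with geometrically small error. Hence

$$
\max_J|1-\psi|\le Ck\sqrt{\mathcal L}+Ce^{-ck}B_\psi. \tag{22}
$$

*Step 6: conclusion.* Take $k=\lceil C_2\log(1/\varepsilon)\rceil$, with $C_2$ large enough that $e^{-ck}\le\sqrt\varepsilon$. Since $\varepsilon\ge1/n$, Assumption 3.2 ensures $k\le h/2$. By (20) and (22),

$$
\max_J|1-\psi|\le Ck\sqrt{\mathcal L},\qquad
\max_{\mathcal D}|1-\psi|\le\max_J|1-\psi|+2B_\psi\le Ck\sqrt{\mathcal L/\varepsilon}.
$$

Apply (4) to $1-\psi$ at $\tau_S\wedge\tau_{\mathcal I}$. The stopped path stays in $\mathcal D$, and it ends in $J$ when $\tau_{\mathcal I}<\tau_S$. Since $1-\psi(0)=1$,

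$$
0\le\log(Ck\sqrt{\mathcal L})+\frac\gamma2\log\frac1\varepsilon .
$$

Thus $\mathcal L\ge c\varepsilon^\gamma/k^2$ with probability at least $1/3$. This proves (12). ∎

**Proof of Theorem 4.5.** We may assume that $M$ is finite. By Proposition 4.2, the preceding construction can be chosen with $\gamma<1$, which forces $\theta_*>\kappa_-$. This time let $k$ be a large constant.

A nonnegative filter already lies in the row space. It satisfies $(u_i^\top w)(u_i^\top Y)\ge0$ for the eigenpairs $(x_i,u_i)$ of $K$. Work on the event $\langle\chi\rangle\ge1/4$. If $k^2\mathcal L>1$ there is nothing to prove, so suppose that $k^2\mathcal L\le1$.

Put $q(x)=k^{-1}\sum_{j\le k}1/P_{\theta_j}(x)$, which lies between two positive constants on $\operatorname{spec}K$. Since $\bar Fb=Y$, equation (19) gives $v_0=q(K)^{-1}Y+O(\sqrt{k\varepsilon})$. By (18), uniformly on $\mathcal D^+$,

$$
\psi(\theta)=\theta\sum_i\frac{\alpha_i}{P_\theta(x_i)}+O(1),\qquad
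\alpha_i=\frac{(u_i^\top w)(u_i^\top Y)}{q(x_i)}\ge0 .
$$

At $\theta=\theta_1$, inequality (21) and the positivity of $P_{\theta_1}$ imply $\sum_i\alpha_i\le C$. Therefore $B_\psi\le C$, with $C$ independent of $k$.

Because $\gamma<1$, inequality (4) now gives $\max_J|1-\psi|\ge c_1$, with $c_1>0$ independent of $k$. Choose $k$ so that the last term of (22) is at most $c_1/2$. Then $\mathcal L\ge c/k^2$, as required. ∎

**Proof of Theorem 4.1.** For finite $M$, normalize the spectrum of $\Omega$ into $[1,M]$. Every sequence of spectral distributions has a weakly convergent subsequence, so Theorem 4.3(i) gives the uniform upper bound. Theorem 4.4, applied to measures that nearly minimize $\omega(\mu)$, gives the lower bound for $M>1$. Lemma A.4 covers $M=1$.

For $M=\infty$, Theorem 4.3(ii) is the upper bound. The lower bound follows from $R_n(\infty)\ge R_n(M)$ and Proposition 4.2(iii). ∎

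**Proof of Corollary 4.6.** Let $s(\cdot)$ be the spectral density, normalized as the Toeplitz symbol. The spectrum of $\Omega$ lies in $[\min s,\max s]$. By Szegő's theorem, $\mu_\Omega$ converges to the law $\mu$ of $s$ at a uniform frequency. The Lipschitz condition gives $\int\{\max s-s(t)\}^{-1}dt=\infty$, so $\theta_c(\mu)=0$. Proposition 4.2(i) and Theorem 4.3(i) give the rate. Permuting the observations does not change $\mu_\Omega$. ∎

### A.4 The separability boundary

**Proof of Theorem 5.1.** Use head rank one, $b=1$, a flat tail of dimension $d'\ge d$ with $a=1$, and Haar eigenvectors. Then $F=Y$ and $K=N+\theta YY^\top$. The argument of Lemma A.3 applies unchanged, so the Bayes risk is at least $\mathbb E(\theta Y^\top w-1)^2$ for some $w=w(K,Y,Q)$.

Fix a large integer $A$, and put $\theta_0=\kappa_-$ and $\theta_1=\kappa_-+1/A\le\kappa_+$. Let $\mathcal W_l$ denote an $n\times n$ standard Wishart matrix with $l$ degrees of freedom. Consider two priors:

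$$
\begin{aligned}
&\text{Prior 0:}\quad\theta=\theta_0,\qquad\Omega_T\sim\mathcal W_{An+1}/(An),\qquad\Omega_H=\tfrac{An}{An+1}\,\Omega_T;\\
&\text{Prior 1:}\quad\theta=\theta_1,\qquad\Omega_T\sim\mathcal W_{An}/(An),\qquad\Omega_H=I.
\end{aligned}
$$

First replace $N$ by $\Omega_T$. Under either prior, $H=K-\theta_0YY^\top$ then has law $\mathcal W_{An+1}/(An)$ and is independent of

$$
\sqrt{(An+1)/A}\;H^{-1/2}Y .
$$

Under Prior 0 this vector is standard Gaussian. Under Prior 1, by the polar decomposition of a Gaussian matrix, it is distributed as the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt l$ in $\mathbb R^l$, where $l=An+1$. Diaconis and Freedman (1987) bound the total variation distance between these two laws by $2(n+3)/(l-n-3)$ for $n\le l-4$. This is at most $1/4$ for large $A$.

Now restore $N=\Omega_T^{1/2}W\Omega_T^{1/2}$. For fixed $n$, the independent matrix $W$ tends to $I$ in probability as $d'\to\infty$. The map $\Omega_T\mapsto N$ is a diffeomorphism of the positive definite cone, and it converges locally in $C^1$ to the identity as $W\to I$. Since $(\Omega_T,Y)$ has a continuous density, Scheffé's lemma shows that $(N,Y)$ converges to $(\Omega_T,Y)$ in total variation. Choose $d'$ so that this error is at most $1/n$ under both priors.

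For large $A$, all the spectra lie in $[M^{-1/2},M^{1/2}]$ with probability tending to one. After conditioning the priors on this event, the two laws of the data are within total variation distance $1/2$. The average of the two Bayes risks is therefore at least

$$
\frac14\min_{x\in\mathbb R}\{(\theta_0x-1)^2+(\theta_1x-1)^2\}=\frac{(\theta_1-\theta_0)^2}{4(\theta_0^2+\theta_1^2)}>0 .
$$

∎
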